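# The Price of Hiding Monoculture

Claude

*Autonomous unpublished manuscript*

## Abstract

Jo, Garg and Raghavan show that estimates of algorithmic monoculture depend on which models are evaluated. We ask how far this dependence goes. Given $m$ models with binary responses, how many can an evaluator always keep while making item difficulty explain their agreement?

We give bounds and matching examples for three audits, with small fixed tolerance $\varepsilon$ and large $m$. Suppose any two models disagree on at least a fixed fraction $\delta$ of the items. If the audit checks the average absolute residual correlation, the answer is $e^{-\Theta_\delta(1/\varepsilon^2)}m$. If it checks the largest one, the answer is $m^{\Theta(\varepsilon^2/\log(1/\delta))}$. If it checks the joint law in total variation, no separation is needed, and the answer is $\log_2\log m+\log_2\log\log m+O_\varepsilon(1)$. Giving the null a fixed number of ability dimensions, with any monotone link, improves none of these rates.

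## 1 Introduction

Monoculture is usually measured as agreement beyond what a null model predicts. Jo, Garg and Raghavan [15] identify two choices behind such a measurement: the null, and the population on which it is fit. Their results on the two differ in strength. Their Theorem 1 says that *every* dataset is explained by some sufficiently rich null. Their proposition on population relativity says only that changing the population *may* change the fit.

Experiments suggest that more is true. In [15], excess correlation fades when the analysis is confined to one provider or one model class. Later studies also report conclusions that turn on the presence of a few models [2, 14]. This raises two questions:

1. With only item difficulty in the null, can the choice of models always remove the evidence of monoculture?
2. How many models must be discarded, and would a richer null save any of them?

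**Our contributions.** We answer the first question positively and determine the cost. The table gives the number of models that can be kept from a worst-case pool, for small fixed $\varepsilon$ and large $m$. The first two rows assume pairwise disagreement at least $\delta$.

| The audit requires | Models that can be kept | Result |
|---|---|---|
| average absolute correlation $\le\varepsilon$ | $e^{-\Theta_\delta(1/\varepsilon^2)}\,m$ | Theorem 1 |
| every absolute correlation $\le\varepsilon$ | $m^{\Theta(\varepsilon^2/\log(1/\delta))}$ | Theorem 2 |
| total variation $\le\varepsilon$ | $\log_2\log m+\log_2\log\log m+O_\varepsilon(1)$ | Theorem 3 |

Item difficulty alone attains each rate. Each matching example withstands item response theory (IRT) nulls of any fixed dimension, however they are fit. Section 2 treats residual correlations, Section 3 treats the joint law, and Section 4 draws consequences for audits. Appendix A discusses earlier work, and Appendix B contains all proofs.

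## 2 Hiding Residual Correlation

**Setup.** A *pool* is a matrix $Y\in\{0,1\}^{n\times m}$ recording whether model $j$ answers item $i$ correctly. The number of items is unrestricted. A *subpopulation* is a set $J\subseteq[m]$, and all items are retained. For $\delta\in(0,1/4]$, the pool is *$\delta$-separated* if any two columns differ on at least $\delta n$ items.

For columns we write $\langle u,v\rangle=\frac1n\sum_i u_iv_i$, with norm $\|\cdot\|$. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Preliminaries

**Definition 1 (Fits).** A *$K$-fit* on $J$ is a matrix
$$\hat p_{ij}=\sigma(a_i^\top\theta_j+d_i),\qquad a_i,\theta_j\in\mathbb R^K,\quad j\in J,$$
with $\sigma:\mathbb R\to[0,1]$ nondecreasing, or a limit of such matrices. The *item means* $\bar p_i=|J|^{-1}\sum_{j\in J}Y_{ij}$ form a $0$-fit. A fit is *competitive* if its mean squared error is at most that of the item means.

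The item means are the maximum likelihood fit when the null contains only item difficulty. Every fit of dimension below $K$ is also a $K$-fit.

Following [15], let $R_j$ be the residual column $Y_j-\hat p_j$ with its mean subtracted, and put
$$\widehat\Sigma_{j\ell}=\frac{\langle R_j,R_\ell\rangle}{\|R_j\|\,\|R_\ell\|}.$$
If a residual vanishes, the entry may be given any value in $[-1,1]$. As in [15], AbsMean and AbsMax are the mean and maximum of $|\widehat\Sigma_{j\ell}|$ over distinct $j,\ell\in J$.

### 2.2 The average pair

**Theorem 1.** *Let $K\ge0$, $\delta\in(0,1/4]$, $0<\varepsilon\le\varepsilon_0(K,\delta)$ and $m\ge m_0(K,\delta,\varepsilon)$.*

*(a) Every $\delta$-separated pool of $m$ models has a subpopulation of size at least $\delta^{C/\varepsilon^2}m$ on which every competitive $K$-fit has $\mathrm{AbsMean}\le\varepsilon$.*

*(b) There is a $\frac14$-separated pool of $m$ models in which every $K$-fit, on every subpopulation of size at least $e^{-c/\varepsilon^2}m$, has $\mathrm{AbsMean}>\varepsilon$.*

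In (a), one subpopulation works for all competitive fits at once, across links and dimensions up to $K$. In (b), the evaluator fails even when allowed to choose the parameters solely to reduce the statistic.

**Remark 1.** Part (a) also holds for all $K$-fits whose likelihood is at least that of the item means, with $C/\varepsilon^2$ replaced by $C\log^4(1/\varepsilon)/\varepsilon^2$. This covers unpenalized logit and probit maximum likelihood.

### 2.3 The worst pair

A small average leaves room for many strongly correlated pairs. Excluding all of them is much more expensive.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, $\delta\in(0,1/4]$ and $m\ge m_0(\delta,\varepsilon)$.*

*(a) Every $\delta$-separated pool of $m$ models has a subpopulation of size at least $m^{c\varepsilon^2/\log(1/\delta)}$ on which the item means have $\mathrm{AbsMax}\le\varepsilon$.*

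*(b) There is a $\delta$-separated pool of $m$ models such that, for every $K$, any subpopulation $J$ admitting a $K$-fit with $\mathrm{AbsMax}\le\varepsilon$ satisfies*
$$|J|\le\Big(\frac{11}{\varepsilon^2\delta}\Big)^{K+1}m^{C\varepsilon^2/\log(1/\delta)}.$$

The exponent therefore has the optimal order in both $\varepsilon$ and $\delta$, even when $K=o(\log m)$ grows with the pool.

The example is a family tree with about $\log_2(1/\delta)$ generations. Models with similar fits, similar residual norms and nearly uncorrelated residuals must be nearly equidistant. In the tree, they must therefore branch from a single ancestor. We choose the branches so that few of them can be nearly equidistant.

**Connection to Empirical Results.** Experiment 2 of [15] finds subpopulations with little apparent correlation by using model provenance. Theorem 1(a) shows that every large separated pool has such a subpopulation, and that the responses alone identify it. It consists of the columns in a suitable ball. Their shared behavior is then recorded as item difficulty.

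## 3 Hiding Joint Dependence

We next consider the minimal excess of [15], which measures discrepancy in the whole response distribution.

**Definition 2 (Excess of a subpopulation).** Let $P_J$ be the law of $(Y_{ij})_{j\in J}$ for a uniformly random item $i$. A law belongs to $\mathcal N_K(J)$ if it is obtained by fixing a nondecreasing $\sigma$ and abilities $\theta_j\in\mathbb R^K$, drawing $(a,d)$ from any distribution, and drawing independent responses with means $\sigma(a^\top\theta_j+d)$. Set
$$E_K(J)=\inf_{Q\in\mathcal N_K(J)}\mathrm{TV}(P_J,Q).$$

In particular, $\mathcal N_0(J)$ consists of the mixtures of i.i.d. Bernoulli laws.

**Theorem 3.** *Put $k_m=\log_2\log m+\log_2\log\log m$. For every $\varepsilon\in(0,1)$ there is $\Delta=\Delta(\varepsilon)$ such that the following hold for all sufficiently large $m$.*

*(a) Every pool of $m$ models has a subpopulation with $|J|\ge k_m-\Delta$ and $E_0(J)\le\varepsilon$.*

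*(b) There is a pool of $m$ models with $E_K(J)\ge1-\varepsilon$ whenever $|J|\ge k_m+\Delta$ and $K\le0.49\log_2\log m$.*

In the worst case, a bounded number of additional models takes the best attainable excess from nearly zero to nearly one.

Every law on $\{0,1\}^m$ is a limit of empirical laws, so this is also a statement about arbitrary events. The least number of events that must contain $k$ whose joint law is $\varepsilon$-close to an i.i.d. mixture is
$$\exp\big(\Theta_\varepsilon(2^k/k)\big).$$

The factor $1/k$ is the delicate part. We select models from a posterior distribution given a noisy view of one model. Controlling the covariances between items in this posterior would by itself require $\log m$ of order $2^k$. However, only items with success probability within $O(k^{-1/2})$ of $\frac12$ need that much control. Lemma 8 shows that an item with large covariances is unlikely to lie in this window.

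## 4 What can an auditor conclude?

> **Guidelines**
>
> 1. **Report the pool from which the models were chosen.** A small average correlation on a constant fraction of a large separated pool can be produced by selection alone.
> 2. **Vary the population as well as the null.** The subpopulation in Theorem 1(a) passes a robustness check over all competitive fits up to dimension $K$. Such a check cannot replace the justification of the population that [15] also recommends.
> 3. **Inspect more than the average.** In the worst case, hiding the largest correlation costs a power of $m$, and hiding joint dependence leaves only about $\log_2\log m$ models.

### 4.1 Conclusion

The choice of population, like the choice of null, can always remove apparent monoculture from a large separated pool. Its worst-case cost depends strongly on the audit and very little on a fixed number of ability dimensions.

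**Limitations & Future Work.** These results are asymptotic, and our constants give no useful bounds at the size of present leaderboards. Theorem 1 is sharp in $\varepsilon$ for fixed $\delta$, but we do not determine its dependence on $\delta$. Theorem 2(a) concerns the item means rather than every fitted null. The pool in Theorem 3(b) has only $\Theta(\log m\log\log m)$ item types, and its dependence comes from that scarcity.

## Appendix A: Other Related Work

**Conditioning away covariance.** The pinning lemma [18, 20], applied with models and items exchanged, already gives a fraction $e^{-O(1/\varepsilon^2)}$ of the models with small unnormalized covariance under the item means. Optimal rates for conditioning and for partitions appear in [12] and [6, 13]. Theorem 1 adds normalization, uniformity over IRT fits, and an obstruction for mean absolute correlation on every large subset.

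**Nearly equilateral subsets.** Bartal, Linial, Mendel and Naor [4] find large subsets equilateral up to distortion greater than two, in metrics of bounded aspect ratio. Lemma 5 is a Hilbert space version of their idea of passing to a smaller dense ball. Alon's rank bound [3] would give Theorem 2(b) with an extra factor $\log(1/\varepsilon)$ in the exponent. We remove it by combining a random Blaschke–Santaló inequality [7] with the Kleitman–Winston method [16]. Lemma 6(i) is a form of the Lutwak–Zhang inequality [17].

**Exchangeable subsequences.** The subsequence principle [1, 5] finds nearly exchangeable behavior inside infinite sequences. Finite versions for approximate spreadability follow from Ramsey's theorem; see [21] and [8, Proposition 1.3]. That route gives tower-type bounds. Theorem 3 locates the threshold for i.i.d. mixtures of binary variables to within an additive constant. Its proof uses Eldan's decomposition [10], in the form given in [9], and the integration by parts method of Malliavin calculus [19].

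## Appendix B: Additional Theorems and Proofs

### B.1 Additional Results

**Lemma 4 (Few fitted profiles).** *For $\eta\in(0,1)$, the columns of a $K$-fit can be partitioned into at most $N(\eta)=e(K+1)(2e/\eta^2)^K$ classes, each within distance $\eta$ of one of its members.*

*Proof.* Haussler [11, Corollary 3] proves that a class of $[0,1]$-valued functions of pseudo-dimension at most $K$ has $L^1$ packing number at most $e(K+1)(2e/\alpha)^K$ at scale $\alpha$, under any probability measure. The functions $i\mapsto a_i^\top\theta+d_i$ form an affine space of dimension at most $K$, and a nondecreasing link does not increase pseudo-dimension.

Columns at distance greater than $\eta$ have $L^1$ distance greater than $\eta^2$. A maximal family of such columns gives the partition. Strict separation persists under small perturbations, so the bound also holds for limits. ∎

**Lemma 5 (A dense ball).** *Let the pool be $\delta$-separated, and let $D>0$ satisfy $m\delta^D>1$. There are a vector $z$, a radius $r\ge\sqrt\delta/2$ and a set $J$ with $|J|\ge m\delta^D$ such that $u_j=(Y_j-z)/r$ has norm at most one for $j\in J$. Moreover, for uniform $j\in J$, all $s>0$ and all $\|v\|\le1$,*
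$$\Pr(|\langle u_j,v\rangle|\ge s)\le2e^{-Ds^2/2},\qquad \Pr(\|u_j\|^2\le1-s^2)\le e^{-Ds^2/2}.\tag{1}$$

*Proof.* Among closed balls of radius $r\ge\sqrt\delta/4$, maximize the number of columns in the ball divided by $r^D$. A ball of radius $\frac12$ contains every column and scores $m2^D$. A ball of radius below $\sqrt\delta/2$ contains at most one column and scores at most $(2/\delta)^D<m2^D$. Hence the maximizer has $r\ge\sqrt\delta/2$. Let $z$ be its center and $J$ its set of columns. Then $|J|\ge m(2r)^D\ge m\delta^D$.

We may assume $s\le1$. By maximality, any ball of radius $r\sqrt{1-s^2}$ contains at most
$$\max\{\sqrt{1-s^2},\tfrac12\}^D|J|\le e^{-Ds^2/2}|J|$$
columns. This gives the second bound. For a unit vector $v$, the inequality $\langle u_j,v\rangle\ge s$ implies $\|u_j-sv\|^2\le1-s^2$, which gives the first. ∎

Integrating a union bound in (1), any $N$ vectors $v_t$ of norm at most one satisfy
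$$\mathbb E\max_{t\le N}\langle u_j,v_t\rangle^2\le\frac{2\log(2N)+2}{D}.\tag{2}$$

In $\mathbb R^b$ we use the ordinary dot product and norm $|\cdot|$. We need the following case of [7, Theorem 1.2]. Let $X_1,\dots,X_N$ be independent with densities at most $4^b$. Let $\Phi$ be a positive multiple of the $\ell_1$ or $\ell_\infty$ norm on $\mathbb R^N$. Then
$$\mathbb E\,\mathrm{vol}\{y:\ |y|\le\sqrt b,\ \Phi(X_1\cdot y,\dots,X_N\cdot y)\le1\}\tag{3}$$
is largest when the $X_t$ are uniform on the centered ball $B_*$ of volume $4^{-b}$.

**Lemma 6 (Inner products fluctuate).** *Let $X,X'$ be independent random vectors in $[-1,1]^b$ with densities at most $4^b$.*

*(i) $\mathbb E|X\cdot X'|\ge c\sqrt b$.*

*(ii) For $0<s\le10^{-4}$ and $b\ge b_0(s)$, there is $N=N(s,b)\le e^{Cs^2b}$ such that independent copies $X_t$ of $X$ satisfy $\Pr(\max_{t\le N}|X_t\cdot X'|\le sb)\le\frac12$.*

*Proof.* The ball of radius $\sqrt b$ has volume at most $5^b$, so $B_*$ has radius $r_*\ge\sqrt b/20$. Let $Z$ be uniform on $B_*$, with first coordinate $Z^{(1)}$.

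(i) Put $\lambda=\frac12r_*\mathbb E|Z^{(1)}|\ge c\sqrt b$. Apply (3) with $\Phi=\|\cdot\|_1/(N\lambda)$ and let $N\to\infty$. By the law of large numbers and dominated convergence,
$$\mathrm{vol}\{y:|y|\le\sqrt b,\ \mathbb E|X\cdot y|<\lambda\}\le\mathrm{vol}(\tfrac12B_*)=8^{-b}.$$
Thus $X'$ lies in this set with probability at most $2^{-b}$, and $\mathbb E|X\cdot X'|\ge\lambda/2$.

(ii) Put $\tau=800s$ and $N=\lceil e^{5\tau^2b}\rceil$. The density of $Z^{(1)}/r_*$ at $x$ is at least $\frac12(1-x^2)^{b/2}$. For $|y|\ge r_*/2$, it follows that
$$\Pr(|Z\cdot y|>sb)\ge\Pr(\tau<Z^{(1)}/r_*<2\tau)\ge\tfrac\tau2e^{-4\tau^2b}.$$
By (3), the probability in (ii) is at most $4^b\big[8^{-b}+5^b\exp(-\frac\tau2e^{\tau^2b})\big]$, which tends to zero. ∎

**Lemma 7 (Few nearly equal inner products).** *For $0<s\le10^{-5}$ and $b\ge b_0(s)$, there are $M=2^b$ rational points $v_1,\dots,v_M\in[-\frac12,\frac12]^b$ with the following property. If the products $v_j\cdot v_\ell$, for distinct $j,\ell\in S$, lie in a closed interval of length $sb$, then $|S|\le e^{Cs^2b}$.*

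*Proof.* Draw the points independently and uniformly. It suffices to treat $O(1/s)$ fixed intervals $I$ of length $2sb$. Fix one, and call $x,y$ *adjacent* if $x\cdot y\notin I$. Put $N=N(2s,b)$ and $\beta=1/(4N)$.

Let $U$ be a subset of the cube with volume at least $4^{-b}$. Draw $y,x_t,x_t'$ independently and uniformly from $U$, for $t\le N$. By Lemma 6(ii), applied to $x_t-x_t'$ and $y$, some $x_t$ or $x_t'$ is adjacent to $y$ with probability at least $\frac12$. So a random pair from $U$ is adjacent with probability at least $\beta$. Let $U'$ be the set of points of $U$ adjacent to at least a $\beta/2$ fraction of $U$. Then $U'$ occupies at least a $\beta/2$ fraction of $U$.

Suppose $S$ indexes pairwise nonadjacent points. Start with $U$ equal to the cube, and repeat the following while $\mathrm{vol}(U)\ge4^{-b}$:

- If an unrecorded $j\in S$ has $v_j\in U'$, record $j$ and delete the neighbors of $v_j$ from $U$.
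- Otherwise, record a blank and delete $U'$.

Every unrecorded point of $S$ stays in $U$. Each step multiplies the volume by at most $1-\beta/2$, so there are at most $T=\lceil3b/\beta\rceil$ steps. The final set has volume below $M^{-2}$ and depends only on the record and the recorded points.

Padding with blanks, there are at most $(M+1)^T$ records. Fix one and condition on its recorded points. If they determine a final set, the probability that $2T$ other points lie in it is at most $(M\cdot M^{-2})^{2T}$. A union bound over records and intervals shows that, with probability tending to one, every such $S$ has $|S|\le3T\le e^{Cs^2b}$.

The property in the lemma is an open condition, so the points can be made rational. ∎

**The family-tree pool.** Fix a depth $L\ge1$ and rational *labels* $v_1,\dots,v_M\in[-\frac12,\frac12]^b$. The models are the words in $[M]^L$. A random item is generated as follows.

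With probability $2^{-L}$, all models answer by independent fair coins. Otherwise the item has a level, with level $t\in[L]$ having probability $2^{-t}$, and a uniformly random coordinate $q\in[b]$. Each prefix of length $t-1$ receives an independent fair sign. Each prefix of length $t$, ending in letter $\alpha$, receives an independent sign with mean $(v_\alpha)_q$. A model is correct when the signs of its two prefixes agree.

All probabilities are rational, so this is the row distribution of a finite pool. Every model has accuracy $\frac12$. Suppose models $j,\ell$ first differ at position $t$, with letters $\alpha,\alpha'$. They agree at earlier levels and are independent at later ones. Their centered columns $x_j=Y_j-\frac12\mathbf 1$ therefore satisfy
$$\|x_j-x_\ell\|^2=2^{-t}\Big(1-\frac{v_\alpha\cdot v_{\alpha'}}{2b}\Big)\in2^{-t}\big[\tfrac78,\tfrac98\big].\tag{4}$$

**A random reweighting of the pool.** Let $T=\frac14\log m$. Draw $j^*$ uniformly from $[m]$ and observe $sY_{j^*}+g$, where $g\sim N(0,I_n)$ and $s^2=t/n$. Let $\nu$ be the posterior law of $j^*$. For items $i,a$, define
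$$p_i=\mathbb E_{j\sim\nu}Y_{ij},\quad c_{ia}=\mathrm{Cov}_{j\sim\nu}(Y_{ij},Y_{aj}),\quad V_i=\frac1n\sum_ac_{ia}^2,\quad W_i=\frac1n\sum_ac_{ia}^6.$$

If $t$ is uniform on $[T,2T]$, then [9, Theorem 1, (1.6)] states that the matrix $\mathbf C=(c_{ia})$ satisfies $\frac Tn\mathbb E\,\mathbf C^2\preceq\mathrm{Cov}(Y_{j^*})$. Taking traces, we can fix $t\in[T,2T]$ with
$$\frac1n\sum_i\mathbb EV_i\le\frac1{4T}.\tag{5}$$

**Lemma 8 (Correlated items avoid one half).** *For all $\tau,w>0$,*
$$\frac1n\sum_i\Pr\big(|p_i-\tfrac12|<\tau,\ W_i\ge w\big)\le\frac{7\tau}{\sqrt{Tw}}.$$

*Proof.* Fix $i$ and condition on $j^*$. The posterior moments are smooth functions of $g$ with bounded derivatives. Differentiating Bayes' formula gives $\partial_ap_i=sc_{ia}$. It also gives $|\partial_{a'}c_{ia}|\le s$, since this derivative is $s$ times a third central moment. Define a vector field and a scalar by
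$$F_a=\frac{c_{ia}^5}{n(w+W_i)},\qquad \Xi_i=\sum_a(g_aF_a-\partial_aF_a).$$
Gaussian integration by parts gives, for bounded Lipschitz $f$,
$$\mathbb E[F\cdot\nabla f]=\mathbb E[f\,\Xi_i],\qquad \mathbb E\,\Xi_i^2=\mathbb E|F|^2+\mathbb E\sum_{a,a'}\partial_{a'}F_a\,\partial_aF_{a'}.\tag{6}$$

We have $|F|^2\le1/(nw)$. Write $M_q=\frac1n\sum_a|c_{ia}|^q$. Then $|\partial_{a'}F_a|\le s\alpha_a/n$, where
$$\alpha_a=\frac{5c_{ia}^4}{w+W_i}+\frac{6|c_{ia}|^5M_5}{(w+W_i)^2}.$$
Cauchy–Schwarz gives $M_5^2\le M_4W_i$ and $M_4^2\le V_iW_i$. Hence
$$\frac1n\sum_a\alpha_a\le\frac{11\sqrt{V_iW_i}}{w+W_i}\le6\sqrt{V_i/w}.$$
Averaging over $j^*$ and $i$, and using (5) and (6),
$$\frac1n\sum_i\mathbb E\,\Xi_i^2\le\frac1{nw}+\frac{9s^2}{Tw}\le\frac{10s^2}{Tw}.$$

Now let $f$ be $p_i-\frac12$ clipped to $[-\tau,\tau]$. Almost everywhere,
$$F\cdot\nabla f=\mathbf 1\{|p_i-\tfrac12|<\tau\}\,\frac{sW_i}{w+W_i}.$$
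This is nonnegative, and it is at least $s/2$ on the event in the lemma. By (6), that event has probability at most $(2\tau/s)\,\mathbb E|\Xi_i|$. Averaging over $i$ and applying Cauchy–Schwarz completes the proof. ∎

Given $\nu$, draw $j_1,\dots,j_k$ independently from it. Let $\pi_i$ be the point mass at $(Y_{ij_1},\dots,Y_{ij_k})$. Its expectation is $\mu_i=\mathrm{Ber}(p_i)^{\otimes k}$. Put $\ell_i=\lfloor\sqrt k\,|p_i-\frac12|\rfloor$ and $\bar c=n^{-2}\sum_{i,a}|c_{ia}|$.

**Lemma 9 (Sampling error).** *Fix $\nu$. Let $G$ be a set of items with $\ell_i=\ell$, with $W_i\le w$, and with all $p_i$ on the same side of $\frac12$. For $k$ above an absolute constant,*
$$\mathbb E\Big\|\frac1n\sum_{i\in G}(\pi_i-\mu_i)\Big\|_1^2\le C\,2^ke^{-\ell^2}w+Ck\,(1.4)^k\,\bar c.$$

*Proof.* By symmetry, assume $p_i\ge\frac12$. Put $u=\ell/\sqrt k\le\frac12$, $r=(1+u)/2$ and $\omega=\mathrm{Ber}(r)^{\otimes k}$. Every signed measure $\zeta$ on $\{0,1\}^k$ satisfies $\|\zeta\|_1^2\le\sum_y\zeta(y)^2/\omega(y)$. Expanding the square bounds the expectation by $n^{-2}\sum_{i,a\in G}(B_{ia}^k-A_{ia}^k)$, where
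$$A_{ia}=\frac{p_ip_a}{r}+\frac{(1-p_i)(1-p_a)}{1-r}=1+\frac{(p_i-r)(p_a-r)}{r(1-r)},$$
$$B_{ia}=\frac{\nu(Y_{ij}=Y_{aj}=1)}{r}+\frac{\nu(Y_{ij}=Y_{aj}=0)}{1-r}=A_{ia}+\frac{c_{ia}}{r(1-r)}.$$

Both are nonnegative. Since $r(1-r)\ge3/16$ and $0\le p_i-r\le\frac14+k^{-1/2}$, we have $A_{ia}\le1.34$ for large $k$. If $|c_{ia}|\le1/100$, then $B_{ia}\le1.4$, and so $B_{ia}^k-A_{ia}^k\le Ck(1.4)^k|c_{ia}|$.

For the remaining pairs, use
$$B_{ia}\le\frac{p_i}r+\frac{1-p_i}{1-r}\le\frac{1+2u}{1+u}+\frac{1-2u}{1-u}\le2(1-u^2).$$
This gives $B_{ia}^k\le2^ke^{-\ell^2}(100c_{ia})^6$. Summing the two bounds proves the lemma. ∎

### B.2 Proofs

**Proof of Theorem 1(a).** It suffices to obtain $\mathrm{AbsMean}\le C\varepsilon$ and then rescale $\varepsilon$. Apply Lemma 5 with $D=\varepsilon^{-2}$. Expectations below are over independent uniform $j,\ell\in J$. By (2), $\bar u=\mathbb Eu_j$ has norm at most $2\varepsilon$.

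*Step 1: Competitive fits are close to the item means.* Write
$$\tilde u_j=u_j-\bar u=\frac{Y_j-\bar p}{r},\qquad h_j=\frac{\hat p_j-\bar p}{r},\qquad\kappa^2=\mathbb E\|h_j\|^2.$$
Competitiveness says $\mathbb E\|\tilde u_j-h_j\|^2\le\mathbb E\|\tilde u_j\|^2$, so $\kappa^2\le2\mathbb E\langle\tilde u_j,h_j\rangle$.

By Lemma 4, each $h_j$ is within $\varepsilon$ of one of at most $N=N(\varepsilon\sqrt\delta/2)$ vectors. Let $v_t$ be their directions. For $\varepsilon\le\varepsilon_0(K,\delta)$, (2) gives
$$\mathbb E\max_t\langle\tilde u_j,v_t\rangle^2\le C\varepsilon^2\log(2N)\le\varepsilon.$$
Since $\|\tilde u_j\|\le2$, we obtain $\kappa^2\le4\varepsilon+2(\kappa+\varepsilon)\sqrt\varepsilon$. Thus $\kappa^2\le C\varepsilon$.

*Step 2: Bound the correlations.* The vector $R_j/r$ is the projection of $u_j-\bar u-h_j$ orthogonal to $\mathbf 1$. So $R_j/r=u_j-w_j$, where
$$\|w_j\|\le\|\bar u\|+\|h_j\|+|\langle u_j,\mathbf 1\rangle|,\qquad \mathbb E\|w_j\|^2\le C\varepsilon.$$
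By independence and (2),
$$r^{-2}\,\mathbb E|\langle R_j,R_\ell\rangle|\le\mathbb E|\langle u_j,u_\ell\rangle|+2\mathbb E|\langle u_j,w_\ell\rangle|+(\mathbb E\|w_j\|)^2\le C\varepsilon.$$
By (1) and Markov's inequality, $\Pr(\|R_j\|<r/2)\le C\varepsilon$. Hence $\mathbb E|\widehat\Sigma_{j\ell}|\le C\varepsilon$. Conditioning on $j\ne\ell$ costs a factor of at most two. ∎

**Proof of Remark 1.** Take $D=\varepsilon^{-2}\log^4(1/\varepsilon)$. Only Step 1 changes. Put $\tilde p=(1-2\varepsilon^2)\hat p+\varepsilon^2$ and $L_{ij}=\operatorname{logit}\tilde p_{ij}$, so that $|L_{ij}|\le2\log(1/\varepsilon)$. Replacing $\hat p$ by $\tilde p$ lowers the mean log-likelihood by at most $4\varepsilon^2$. Comparison with the item means therefore gives
$$\frac1n\sum_i\mathbb E\,\mathrm{KL}(\bar p_i\,\|\,\tilde p_{ij})\le4\varepsilon^2+r\,\mathbb E\langle\tilde u_j,L_j\rangle.$$
Lemma 4 with $\eta=\varepsilon^4$ covers the columns $L_j$ to accuracy $2\varepsilon^2$. By (2), the right side is $O_K(\varepsilon/\sqrt{\log(1/\varepsilon)})$. Pinsker's inequality and $r^2\ge\delta/4$ give $\kappa^2\le\varepsilon$ for $\varepsilon\le\varepsilon_0(K,\delta)$. ∎

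**Proof of Theorem 1(b).** Let $b=\lfloor c_1/\varepsilon^2\rfloor$, for a small absolute $c_1$. Take the family-tree pool with $L=1$ and $M=m$. Divide $[-\frac12,\frac12]^b$ into $b^b$ cells of side $1/b$, and use their centers as labels, each at most $2m/b^b$ times. By (4), the pool is $\frac14$-separated, and $\langle x_j,x_\ell\rangle=v_j\cdot v_\ell/(8b)$ for $j\ne\ell$.

Fix $J$ with $|J|\ge2^{-b}m$, and any $K$-fit on it. Apply Lemma 4 with $\eta=1/b$. Call a class *large* if it has at least $2\cdot4^{-b}m$ members. The number of classes is polynomial in $b$. So for $\varepsilon\le\varepsilon_0(K)$, the large classes cover at least half of $J$.

Let $A,B$ be large classes, possibly equal. Draw $j,j'\in A$ and $\ell,\ell'\in B$ independently and uniformly. Moving each label to a uniform point of its cell gives a vector with density at most $4^b$. Differences of independent such vectors obey the same bound. The move changes $(v_j-v_{j'})\cdot(v_\ell-v_{\ell'})$ by at most $2$. Lemma 6(i) therefore gives
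$$\mathbb E|\langle x_j-x_{j'},x_\ell-x_{\ell'}\rangle|\ge c/\sqrt b-C/b-o(1),$$
where $o(1)$ accounts for coinciding indices as $m\to\infty$.

Within a class, $R_j-R_{j'}$ differs from $x_j-x_{j'}$ by at most $2/b$ in norm. So the same lower bound holds with residuals in place of the $x$'s. Expanding into four terms gives $\mathbb E|\langle R_j,R_\ell\rangle|\ge c/\sqrt b$ on $A\times B$.

Now average over large classes. Diagonal pairs contribute at most $1/|J|$, and $|\widehat\Sigma_{j\ell}|\ge|\langle R_j,R_\ell\rangle|$ because $\|R_j\|\le1$. Thus $\mathrm{AbsMean}\ge c/\sqrt b$, which exceeds $\varepsilon$ when $c_1$ is small. ∎

**Proof of Theorem 2(a).** Apply Lemma 5 with $D=\log m/(2\log(1/\delta))$. Put $s=\varepsilon/20$ and
$$\beta=e^{-Ds^2/2}=m^{-s^2/(4\log(1/\delta))}.$$
Discard the models with $\|u_j\|^2\le1-s^2$ or $|\langle u_j,\mathbf 1\rangle|\ge s$. They form at most a $3\beta$ fraction of $J$.

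Repeatedly select a remaining model $j$, and remove from consideration every $\ell$ with $|\langle u_j,u_\ell\rangle|\ge s$, including $j$. Each step removes at most $2\beta|J|$ models. We therefore select $k\ge(1-3\beta)/(2\beta)$ models. For large $m$, this meets the size bound and gives $1/k\le s$.

After projection orthogonal to $\mathbf 1$, the selected vectors have Gram matrix $I+E$ with $|E_{j\ell}|\le2s$. Let $\Pi$ be the $k\times k$ centering matrix. The residuals from their item means have Gram matrix $r^2\Pi(I+E)\Pi$. Its off-diagonal entries have absolute value at most $9sr^2$, and its diagonal entries are at least $(1-9s)r^2$. Hence $\mathrm{AbsMax}\le9s/(1-9s)\le\varepsilon$. ∎

**Proof of Theorem 2(b).** Put $L=\lfloor\log_2(1/\delta)\rfloor-1$ and $b=\lceil(\log_2m)/L\rceil$. Take labels from Lemma 7 with $s=C_1\varepsilon$, for a large absolute $C_1$. Keep any $m$ models of the resulting family-tree pool. By (4), they are $\delta$-separated.

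Suppose a $K$-fit on $J$ has $\mathrm{AbsMax}\le\varepsilon$. Apply Lemma 4 with $\eta=\varepsilon\sqrt\delta$. Split each class further so that $\|R_j\|$ varies by at most $\eta$ on each part. The number of parts is at most
$$N(\eta)(1+1/\eta)\le(11/\eta^2)^{K+1}.$$

Let $A$ be a part with at least two members, and put $\rho=\min_{j\in A}\|R_j\|$. For distinct $j,\ell\in A$, the quantity $\|R_j-R_\ell\|^2$ is within a factor $1\pm\varepsilon$ of $\|R_j\|^2+\|R_\ell\|^2$. Therefore
$$\sqrt{2(1-\varepsilon)}\,\rho-2\eta\le\|x_j-x_\ell\|\le\sqrt{2(1+\varepsilon)}\,(\rho+\eta)+2\eta.$$
Separation forces $\rho\ge\sqrt\delta/2$ for small $\varepsilon$, so $\eta\le2\varepsilon\rho$. All squared distances in $A$ thus agree up to a factor $1+C\varepsilon$.

By (4), pairs that split at different levels have squared distances differing by a factor of at least $14/9$. So all pairs in $A$ split at one level, and the members of $A$ have distinct letters there. Again by (4), the products of the corresponding labels lie in an interval of length $C_1\varepsilon b$. Lemma 7 gives
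$$|A|\le e^{C\varepsilon^2b}\le m^{C\varepsilon^2/\log(1/\delta)}.$$
Summing over the parts proves the claim. ∎

**Proof of Theorem 3(a).** Take $k=\lceil k_m-\Delta\rceil$, and use the posterior $\nu$ and the samples $j_1,\dots,j_k$ of Lemmas 8 and 9. Put $\lambda=kT/2^k$. For large $m$ we have $\lambda\ge2^{\Delta-3}$, which we may assume is at least one. We compare
$$\widehat P=\frac1n\sum_i\pi_i\qquad\text{and}\qquad Q=\frac1n\sum_i\mu_i.$$
The first is the response law of the sampled models. The second is a mixture of i.i.d. laws.

*Step 1: Few items are bad.* Put $w_\ell=\lambda^{-1/2}2^{-k}e^{\ell^2/2}$, and call item $i$ *bad* if $W_i\ge w_{\ell_i}$. Apply Lemma 8 with $\tau=(\ell+1)/\sqrt k$ for each $\ell$. The expected fraction of bad items is at most
$$\sum_{\ell\ge0}\frac{7(\ell+1)}{\sqrt{kTw_\ell}}=7\lambda^{-1/4}\sum_{\ell\ge0}(\ell+1)e^{-\ell^2/4}\le C\lambda^{-1/4}.$$
Bad items contribute at most their fraction to $\mathrm{TV}(\widehat P,Q)$.

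*Step 2: The other items are well approximated.* Group them by $\ell_i$ and by the side of $\frac12$ on which $p_i$ lies. There are at most $\sqrt k+2$ groups, and they depend only on $\nu$. By (5), $\mathbb E\bar c\le(4T)^{-1/2}\le\sqrt k\,2^{-k/2}$. Lemma 9 and Jensen's inequality bound their total expected contribution by
$$C\lambda^{-1/4}\sum_{\ell\ge0}e^{-\ell^2/4}+Ck^{5/4}\Big(\frac{1.4}{\sqrt2}\Big)^{k/2}.$$
Since $1.4<\sqrt2$, we conclude that $\mathbb E\,\mathrm{TV}(\widehat P,Q)\le C\lambda^{-1/4}+o(1)$, uniformly over pools.

*Step 3: The sampled models are distinct.* Let $f_j$ be the density of the observation given $j^*=j$, and let $\varphi$ be the standard Gaussian density. Then $\int f_j^2/\varphi\le e^t\le\sqrt m$. By Cauchy–Schwarz,
$$\Pr(j_1=j_2)\le\mathbb E\max_j\nu(j)=\frac1m\int\max_jf_j\le\frac1m\Big(\sum_j\int\frac{f_j^2}{\varphi}\Big)^{1/2}\le m^{-1/4}.$$
So all $k$ indices are distinct with probability $1-o(1)$. Some outcome therefore gives a set $J$ of size $k$ with $E_0(J)\le C\lambda^{-1/4}+o(1)$. This is at most $\varepsilon$ when $\Delta$ and $m$ are large. ∎

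**Proof of Theorem 3(b).** Put $\gamma=\varepsilon/3$, $k=\lceil k_m+\Delta\rceil$ and $n=\lceil k\log m\rceil$. For large $m$,
$$2^{-\Delta-1}\le n/2^k\le2^{1-\Delta}.$$
Marginalization preserves the null family and cannot increase total variation. It therefore suffices to treat $|J|=k$.

*Step 1: Choose the pool.* A *halfspace* here means the intersection of $\{0,1\}^k$ with an affine halfspace. Singletons are halfspaces, and Sauer's lemma bounds the number of halfspaces by $2^{(k+1)^2}$. Let $\mathcal S$ consist of the sets of size at most $2n/\gamma$ that are unions of at most $2n/k^4$ halfspaces. For large $m$, $|\mathcal S|\le e^n$.

Fill an $n\times m$ matrix with independent fair bits. For fixed $J$ and $S\in\mathcal S$,
$$\Pr\big(P_J(S)\ge\gamma\big)\le2^n(2^{2-\Delta}/\gamma)^{\gamma n}\le e^{-3n}$$
once $\Delta$ is large. There are at most $m^k\le e^n$ choices of $J$. We can thus fix a pool with $P_J(S)<\gamma$ for all $J$ and all $S\in\mathcal S$.

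Now fix $J$ and $Q\in\mathcal N_K(J)$. Let $A$ be the support of $P_J$, so $|A|\le n$. We find a subset of $A$ that is likely under $P_J$ and unlikely under every product component $\mu$ of $Q$.

*Step 2: Diffuse components.* Repeatedly delete from $A$ the points of any halfspace $H$ that contains at least $\max\{k^4,\gamma|H|\}$ remaining points. This uses at most $n/k^4$ halfspaces, and their union $S_1$ has size at most $n/\gamma$. Every halfspace $H$ then contains at most $k^4+\gamma|H|$ points of $A\setminus S_1$.

The superlevel sets of a product law are halfspaces. Hence
$$\mu(A\setminus S_1)=\int_0^{\max\mu}\big|\{\mu>x\}\cap(A\setminus S_1)\big|\,dx\le k^4\max\mu+\gamma.$$
This is at most $\gamma+1/k$ when $\max\mu\le k^{-5}$.

*Step 3: Concentrated components.* Suppose $\max\mu>k^{-5}$, and let $q_j$ be the smaller of the two probabilities in coordinate $j$. Since $\max\mu=\prod_j(1-q_j)$, we have $\sum_jq_j\le5\log k$. By Markov's inequality, $\mu$ puts mass at least $1-\gamma$ within Hamming distance $5(\log k)/\gamma$ of the mode
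$$\big(\mathbf 1\{\sigma(a^\top\theta_j+d)>\tfrac12\}\big)_{j\in J}.$$

The link is nondecreasing, so this mode labels the fixed points $\theta_j\in\mathbb R^K$ by an affine halfspace. As $K\le0.49k$, Sauer's lemma bounds the number of possible modes by $\sum_{i\le K+1}\binom ki\le2^{(1-c)k}$. Let $S_2$ be the union of the Hamming balls around them. For large $m$,
$$|S_2|\le2^{(1-c)k}(k+1)^{5(\log k)/\gamma}\le n/k^4.$$

*Step 4: Conclude.* The set $S=S_1\cup S_2$ belongs to $\mathcal S$, so $P_J(A\setminus S)\ge1-\gamma$. By Steps 2 and 3, every component of $Q$ gives $A\setminus S$ mass at most $\gamma+1/k$. Therefore
$$\mathrm{TV}(P_J,Q)\ge1-2\gamma-1/k\ge1-\varepsilon.\qquad∎$$
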